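# The Limits of Sample Reuse in Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample-optimal offline reinforcement learning (RL) reuses one dataset in every step of dynamic programming. Earlier algorithms split the data into one batch per step and lost a factor of the horizon. This paper shows that such splitting can be unavoidable.

We study turn-based stochastic games with $S$ chance states, horizon $H$ and a stationary kernel. Each data record may report correlated transitions from many chance states, and it reports each state with probability at least $1/C$. Up to logarithmic factors, a pure Markov perfect $\varepsilon$-equilibrium with $\varepsilon\le1$ can be learned from

$$
\begin{cases} CH^3/\varepsilon^2 & \text{(MDPs and zero-sum games)}\\ CH^4/\varepsilon^2 & \text{(general-sum games)}\end{cases}
$$

records. The second rate comes from $H$-fold sample splitting. We prove that it is minimax optimal for all sufficiently small $\varepsilon$, already with two players. For stationary pure equilibria of acyclic discounted games the gap is exponential: $O(\log S)$ records suffice in the zero-sum case, whereas the general-sum case takes $\widetilde\Theta(\sqrt S)$.

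The lower bounds rest on a new theorem in adaptive data analysis. Answering $k$ adaptive queries takes $\widetilde\Omega(\sqrt k)$ samples even when the analyst is deterministic, publicly known and ignorant of the data distribution, and the mechanism is computationally unbounded.

## 1 Introduction

Dynamic programming asks a sequence of questions of a dataset. Each step estimates the expectation of a value function that was computed from the previous answers. The safe way to handle this dependence is to give every step fresh data, which multiplies the sample size by the horizon.

Li et al. (2024) showed that this cost is unnecessary in tabular offline RL. Their pessimistic value iteration for discounted Markov decision processes (MDPs) reuses all samples in all iterations and is minimax optimal at every accuracy. Reuse accounts for one full factor of the horizon in their improvement over Rashidinejad et al. (2021). They name multi-agent problems as a natural next target.

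Their result suggests that sample splitting is a convenience of analysis, which a sharper argument or a better algorithm can always remove. We show that this is false.

### 1.1 Challenges: shared samples and adaptivity

Two features of a problem make reuse difficult.

- *Shared samples.* In inventory, pricing and resource allocation, one observed demand or price shock determines the transition from many states at once. The rows of the empirical kernel are then dependent, and the leave-one-out argument used to justify reuse no longer applies.
- *Adaptivity.* An MDP or a zero-sum game has a unique value function, which serves as a data-independent reference for the iterates. In a general-sum game, a near-tie for one player can change another player's value substantially. The questions asked at later steps can therefore depend strongly on the noise in earlier answers.

### 1.2 Inadequacy of prior works

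**Lower bounds in RL.** Standard minimax constructions hide a small advantage in a fixed set of transition probabilities (Azar et al., 2013; Li et al., 2024). They measure the cost of estimating quantities specified in advance, and they do not capture the cost of adaptivity.

**Lower bounds in adaptive data analysis.** Hardt and Ullman (2014) and Steinke and Ullman (2015) proved that adaptivity is costly. Their analysts, however, know the data distribution and keep secrets from the mechanism. In planning, the role of the analyst is played by the rules of the game. The learner knows these rules and can inspect the consequences of every possible answer before giving any.

Elder (2016) raised the question of what remains true when the analyst has no informational advantage. Nissim et al. (2023) proved hardness for such *balanced* adversaries against efficient mechanisms, under public-key assumptions. They also showed that balanced attacks with the structure of all known attacks imply key agreement, which excludes that route against unbounded mechanisms.

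This leaves the following question.

> *Is there a dynamic programming problem for which no algorithm, whatever its running time or memory, improves on sample splitting?*

### 1.3 Main contributions

We answer this question affirmatively.

- **Finite-horizon games.** Learning a pure Markov perfect $\varepsilon$-equilibrium of a general-sum game takes $\widetilde\Theta(CH^4/\varepsilon^2)$ records (Theorems 1 and 2). The same data model allows $\widetilde O(CH^3/\varepsilon^2)$ for MDPs and zero-sum games (Theorem 3).
- **Discounted games.** At constant discount factor and accuracy, stationary pure equilibria of acyclic general-sum games take $\widetilde\Theta(\sqrt S)$ records, compared with $O(\log S)$ for zero-sum games (Theorem 4).
- **Adaptive data analysis.** A public deterministic analyst forces $\widetilde\Omega(\sqrt k/\alpha)$ samples for $k$ queries of accuracy $\alpha$, and $\Omega(r/\alpha^2)$ samples for $r$ rounds of queries (Theorem 5). To our knowledge, these are the first polynomial information-theoretic lower bounds for a balanced adversary against all mechanisms.

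| problem | upper bound | lower bound proved here |
|---|---|---|
| finite horizon, MDP or zero-sum | $CH^3/\varepsilon^2$ | |
| finite horizon, general-sum | $CH^4/\varepsilon^2$ | $CH^4/\varepsilon^2$ |
| discounted, zero-sum | $\log S$ | |
| discounted, acyclic general-sum | $\sqrt S$ | $\sqrt{S/\log S}$ |
| $k$ queries, public analyst | $\sqrt k$ (Bassily et al., 2016) | $\sqrt{k/\log k}$ |

*Table 1. Polynomial upper bounds omit logarithmic factors. The last three rows take the accuracy to be a small constant.*

The lower bounds are the main contribution. The upper bounds adapt known techniques and show that the separations are real and the general-sum rates are tight.

### 1.4 Notation

We write $[H]=\{1,\dots,H\}$. For a distribution $P$ and a function $U$, the mean and variance of $U$ under $P$ are $PU$ and $\mathsf{Var}_P(U)$. The symbols $c,c_1,c_2,\dots$ denote positive universal constants, and a tilde over $O$, $\Omega$ or $\Theta$ hides logarithmic factors.

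## 2 Algorithm and theory: finite-horizon games

### 2.1 Models and assumptions

**Basics of turn-based stochastic games.** There are $m$ players, a set $\mathcal S$ of $S$ *chance states*, and a finite set $\mathcal X$ of *decision nodes*. Each decision node has an owner and a nonempty set of successors in $\mathcal S\cup\mathcal X$. The graph induced on $\mathcal X$ is acyclic.

Round $h\in[H]$ begins at a chance state $s_h$, where player $i$ receives $r_{i,h}(s_h)\in[0,1]$. Nature then draws an element of $\mathcal S\cup\mathcal X$ from $P_{s_h}$. The owners move until the play is at a chance state, which becomes $s_{h+1}$. Only the kernel $P$ is unknown.

An MDP is the case $m=1$, with states as decision nodes and state-action pairs as chance states. None of our upper bounds depends on $|\mathcal X|$.

**Profiles and values.** A *pure Markov profile* $\pi$ assigns a successor $\pi_h(x)$ to each round $h$ and decision node $x$. Let $\mathsf{end}^\pi_h(x)$ be the chance state that it reaches from $x$ in round $h$, with $\mathsf{end}^\pi_h(s)=s$ for $s\in\mathcal S$. Set $V^\pi_{i,H+1}=0$ and

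$$
U^\pi_{i,h}(x)=V^\pi_{i,h+1}\big(\mathsf{end}^\pi_h(x)\big),\qquad V^\pi_{i,h}(s)=r_{i,h}(s)+P_sU^\pi_{i,h}.
$$

**Definition 1.** A pure Markov profile $\pi$ is an *$\varepsilon$-equilibrium* if, for every player $i$, every profile $\pi'$ that differs from $\pi$ only at nodes of player $i$, and every $h$,

$$
V^{\pi'}_{i,h}\le V^\pi_{i,h}+\varepsilon\qquad\text{and}\qquad U^{\pi'}_{i,h}\le U^\pi_{i,h}+\varepsilon
$$

hold pointwise.

This is the usual approximate Markov perfect equilibrium in pure strategies. An exact one always exists, by backward induction.

**Offline data.** The learner receives $N$ i.i.d. *records*. A record is a random map $Y:\mathcal S\to\mathcal S\cup\mathcal X\cup\{\bot\}$, where $\bot$ means that the state is not reported. We assume

$$
\mathbb P\big(Y(s)=x\big)=\mu(s)P_s(x)\quad(x\ne\bot),\qquad \mu(s)\ge 1/C. \tag{1}
$$

The coordinates of one record may be arbitrarily dependent. Ordinary transition data are records that report one state each. A fully observed exogenous shock reports all states, so that $C=1$. We assume coverage of every state because Definition 1 constrains the play everywhere.

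### 2.2 Algorithm: backward induction with sample splitting

> **Algorithm 1.** Split the records into $H$ batches of equal size, and let $\widehat P_h$ be the empirical kernel of batch $h$. Set $\widehat V_{i,H+1}=0$. For $h=H,\dots,1$:
>
> 1. Set $\widehat U_{i,h}=\widehat V_{i,h+1}$ on $\mathcal S$. Visit the decision nodes in reverse topological order. At node $x$, let $\widehat\pi_h(x)$ be a successor that maximizes the owner's $\widehat U$, and set $\widehat U_{i,h}(x)=\widehat U_{i,h}(\widehat\pi_h(x))$ for all $i$.
> 2. Set $\widehat V_{i,h}(s)=r_{i,h}(s)+\widehat P_{h,s}\widehat U_{i,h}$.
>
> Output $\widehat\pi$.

### 2.3 Performance guarantees

**Theorem 1.** *Let $\varepsilon\in(0,H]$ and $\delta\in(0,1)$. Algorithm 1 returns an $\varepsilon$-equilibrium with probability at least $1-\delta$, provided that*

$$
N\ge \frac{c_1CH^4}{\varepsilon^2}\log\frac{4mSH}{\delta}.
$$

Our main theorem says that no use of the data does better.

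**Theorem 2.** *Let $H\ge8$, $C\ge1$ and $0<\varepsilon\le c_2$. There is a family of two-player games and record distributions satisfying (1), with a common graph, common rewards and $S\le\mathrm{poly}(H/\varepsilon)$, that has the following property. If*

$$
N\le\frac{c_3CH^4}{\varepsilon^2},
$$

*then every algorithm fails to return an $\varepsilon$-equilibrium with probability greater than $1/2$ on some member of the family.*

The extra factor of $H$ cannot be attributed to the data model alone.

**Theorem 3.** *Suppose that $m=1$, or that $m=2$ and $r_{1,h}+r_{2,h}=1$. For $\varepsilon\in(0,1]$, there is an algorithm that returns an $\varepsilon$-equilibrium with probability at least $1-\delta$, provided that*

$$
N\ge c_4CH^3\Big(\frac1{\varepsilon^2}+\log(2H)\Big)\log\frac{2SH}{\varepsilon\delta}.
$$

Theorem 2 is proved in Section 7, and Theorems 1 and 3 in Appendix A.

**Implications.**

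- *The cost is in the leading term.* It persists for arbitrarily small $\varepsilon$, with $\log S=O(\log(H/\varepsilon))$.
- *The obstruction is statistical.* It applies to plug-in planning with any penalty, to variance reduction, and to methods based on differential privacy. The learner may also know how the coordinates of a record are coupled.

**Remark 1 (scope).** Theorem 2 concerns pure Markov strategies, the kind that backward induction produces. We do not prove it for randomized or history-dependent strategies. The hard games have polynomially many chance states, but their number of decision nodes is doubly exponential in $\mathrm{poly}(H/\varepsilon)$. Theorems 1 and 3 apply to games of this size without any loss.

## 3 Algorithm and theory: discounted infinite-horizon games

Now let the rewards and the profile be independent of the round, and define $V_i^\pi(s)=r_i(s)+\gamma P_sU_i^\pi$. Definition 1 carries over. Call a game *acyclic* if its chance states have a known order in which the first state is absorbing and every other state leads only to earlier ones. Such a game has a stationary pure equilibrium.

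An algorithm can process the chance states in this order, as in Algorithm 1, and obtain each expectation from a mechanism for adaptive queries. This approach is essentially optimal.

**Theorem 4.** *Let $\gamma=0.99$, $C=1$ and $m=2$, and fix $\varepsilon\le c_2$. The number of records needed to learn a stationary pure $\varepsilon$-equilibrium of every acyclic game with probability at least $1/2$ is $\widetilde O(\sqrt S)$ and $\Omega(\sqrt{S/\log S})$. For zero-sum games, $O(\log S)$ records suffice.*

## 4 Theory: adaptive data analysis with a public analyst

A *mechanism* holds $n$ i.i.d. samples from an unknown distribution $\nu$. An *analyst* submits queries $\phi$ with values in $[-1,1]$, and the mechanism must estimate each mean $\nu\phi$. Call the analyst *public* if its queries are fixed deterministic functions of the earlier answers. These functions are known to the mechanism and do not depend on $\nu$.

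The mechanism is *$\alpha$-accurate* against an analyst if, for every $\nu$, with probability at least $1/2$ all its answers are within $\alpha$ of the truth.

**Theorem 5.** *Let $0<\alpha\le10^{-3}$.*

*(a) For every sufficiently large $k$, there is a public analyst on a finite domain that asks at most $k$ queries and against which every $\alpha$-accurate mechanism needs $n\ge c\sqrt{k/\log k}\,/\alpha$.*

*(b) For every $r\ge2$, there is a public analyst on a finite domain that asks at most $r$ batches of $\mathrm{poly}(r/\alpha)$ queries and against which every $\alpha$-accurate mechanism needs $n\ge cr/\alpha^2$.*

For constant $\alpha$, part (a) matches the $\widetilde O(\sqrt k)$ upper bound of Bassily et al. (2016). Part (b) matches $r$-fold sample splitting up to a logarithm.

**Comparisons with prior statistical analysis.** In the attacks of Hardt and Ullman (2014) and Steinke and Ullman (2015), the analyst uses its knowledge of $\nu$ to identify the samples that influenced the answers. It then uses secret keys to make those samples useless. Our construction removes both advantages.

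- Each sample computes its own correlation with the answers. The mechanism itself must report the typical value of that correlation, so the analyst needs no knowledge of $\nu$.
- Each possible history of answers has its own unknown parameters. A sample carries no information about a history with which its correlation is atypical, so nothing has to be hidden from the mechanism.

Our analyst never learns the true answers. The attack therefore lies outside the class covered by the key-agreement barrier of Nissim et al. (2023).

## 5 Related works

**Sample reuse in RL.** Leave-one-out arguments justify reuse when different state-action pairs have independent samples (Agarwal et al., 2020; Li et al., 2024; Zurek and Chen, 2026). They extend to zero-sum games (Cui and Yang, 2021; Yan et al., 2024). Variance reduction instead reuses one estimate of a reference value (Sidford et al., 2018, 2020), and it now attains the optimal rate at every accuracy for discounted MDPs with a generative model (Chen et al., 2026). Theorem 3 follows this second approach. Both finite-horizon upper bounds use the total-variance argument of Azar et al. (2013).

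**Shared samples.** Single-agent models in which one observation informs many transitions include RL with feedback graphs (Dann et al., 2020) and MDPs with exogenous inputs (Wan et al., 2024; Pla et al., 2026).

**General-sum games.** Daskalakis et al. (2023) proved computational hardness for stationary equilibria by simulating circuits in turn-based games. We also use game nodes as logic gates, here to prove a statistical lower bound.

**Fingerprinting.** The principle that accurate answers must correlate with the samples comes from the fingerprinting literature (Tardos, 2008; Steinke and Ullman, 2015). Identity (4) below is a posterior form of the Beta-prior argument of Steinke and Ullman (2017). The posterior form remains valid when the mechanism chooses the entire history after seeing all the data.

## 6 Analysis: the public analyst

### 6.1 Construction

Fix integers $K,M\ge1$ and a real number $a\ge1$. Put

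$$
c_0=\tfrac1{500},\qquad \Lambda_0=\sqrt{2KM\log(8K)},\qquad \Lambda=\Lambda_0+1.
$$

**Paths and addresses.** A *path* is a sequence $(y_1,\hat z_1,\dots,y_K,\hat z_K)$. Here $y_k\in\{\pm1\}^M$, and the $\hat z_k$ are integers with $\hat z_0=0$ and $|\hat z_k-\hat z_{k-1}|\le M$. The $k$-th *address* $w_k$ of a path is its prefix of $k-1$ pairs. There are at most $(2^M(2M+1))^K\le e^{2KM}$ paths.

**The distribution.** For every address $w$ and every $j\in[M]$, draw $\theta_j(w)$ independently from the density on $[-1,1]$ proportional to $(1-t^2)^{a-1}$.

Given $\theta$, a *complete table* $X$ has independent entries $X_j(w)\in\{\pm1\}$ with means $\theta_j(w)$. Along a path, its *score* and the mean of that score are

$$
Z_k=\sum_{\ell\le k}\langle y_\ell,X(w_\ell)\rangle,\qquad z_k=\sum_{\ell\le k}\langle y_\ell,\theta(w_\ell)\rangle .
$$

The table is *alive* at $w_k$ if $|Z_\ell-\hat z_\ell|\le2\Lambda$ for all $\ell<k$. This depends only on $w_k$ and on the entries at its strict prefixes.

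A *sample* $\xi$ is obtained by setting $\xi(w)=X(w)$ where the table is alive and $\xi(w)=0$ elsewhere. Let $\nu_\theta$ be its law.

**The analyst.** Every query is answered by a sign. Stage $k\in[K]$ has two batches.

1. The *mean queries* are $\xi\mapsto\xi_j(w_k)$ for $j\in[M]$. Their true means are denoted $q_{k,j}$, and their answers form $y_k$.
2. Let $t_u=\hat z_{k-1}-M+u$. For $u\in[2M]$, the $u$-th *threshold query* equals $+1$ if the table is alive at $w_k$ and $Z_k\ge t_u$, and equals $-1$ otherwise. This is a function of $\xi$. If exactly $J$ of the answers are $+1$, set $\hat z_k=t_J$.

Every list of answers thus defines a path. Call the list *successful* if both of the following hold.

- **(S1)** Each threshold query whose true mean has absolute value at least $1/2$ is answered by the sign of that mean.
- **(S2)** $\sum_{k,j}\big(|q_{k,j}|-y_{k,j}q_{k,j}\big)\le c_0KM/\sqrt a$.

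**Proposition 1.** *Let $KM\ge2\cdot10^6$ and $c_\star=c_0^2/36$. Suppose that*

$$
n<c_\star\min\Big\{Ka,\ \sqrt{aKM/\log(8K)}\Big\}.
$$

*Draw $\theta$, and then draw $n$ samples from $\nu_\theta$. Let the list of answers be any randomized function of the samples. With probability at least $3/4$, the list is not successful and every path satisfies*

$$
\sum_{k,j}|\theta_j(w_k)|\le 3KM/\sqrt a. \tag{2}
$$

### 6.2 Proof of Proposition 1

Let $X_1,\dots,X_n$ be the complete tables behind the samples. Along any path, write $\theta_{k,j}=\theta_j(w_k)$.

**Step 1: bounds that hold on every path.** The prior density is at most $\Gamma(a+\frac12)/(\sqrt\pi\,\Gamma(a))\le\sqrt a$. Hence $\mathbb E e^{-t\sqrt a|\theta_{k,j}|}\le2/t$ for $t>0$. Taking $t=125$, Markov's inequality gives, for a fixed path,

$$
\mathbb P\Big(\sum_{k,j}|\theta_{k,j}|<4c_0KM/\sqrt a\Big)\le(2e/125)^{KM}\le e^{-3KM}.
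$$

Next, $\theta_{k,j}^2$ has the $\mathrm{Beta}(\frac12,a)$ law, whose $i$-th moment is at most $\frac12\cdot\frac32\cdots(i-\frac12)/a^i$. Summing the exponential series gives $\mathbb Ee^{a\theta_{k,j}^2/2}\le\sqrt2$. Thus $a\sum\theta_{k,j}^2\le9KM$ except with probability $e^{-3KM}$, and this bound implies (2) by Cauchy–Schwarz.

Finally, fix $\tau\in[K]^n$. Hoeffding's inequality, conditional on $\theta$, shows that

$$
\sum_{i=1}^n\big\langle y_{\tau_i},X_i(w_{\tau_i})-\theta(w_{\tau_i})\big\rangle\le\sqrt{2nM(3KM+n\log K)}\le M\sqrt{6nK}+n\Lambda \tag{3}
$$

except with probability $e^{-3KM}K^{-n}$.

Take a union bound over paths and $\tau$. With probability at least $1-3e^{-KM}$, inequalities (2), (3) and $\sum|\theta_{k,j}|\ge4c_0KM/\sqrt a$ hold for all of them at once.

**Step 2: a posterior identity on the chosen path.** A sample that is consistent with the erasure rule has likelihood

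$$
\prod_{w:\,\xi(w)\ne0}\ \prod_{j=1}^M\frac{1+\xi_j(w)\theta_j(w)}2 .
$$

The coordinates of $\theta$ therefore remain independent given the samples and the mechanism's randomness. Under this conditioning the chosen path is fixed.

On that path, let $n_k$ be the number of tables alive at $w_k$, and put $T_{k,j}=\sum_i\xi_{i,j}(w_k)$. By Beta conjugacy, $\theta_{k,j}$ has posterior mean $T_{k,j}/(n_k+2a)$ and posterior variance at most $1/(n_k+2a)$. Define $\Phi$ and $R$ by

$$
\Phi:=\sum_{k,j}y_{k,j}\big(T_{k,j}-n_k\theta_{k,j}\big)=2a\sum_{k,j}y_{k,j}\theta_{k,j}+R. \tag{4}
$$

Then $R$ has conditional mean zero and conditional variance at most $KM(n+2a)$. By Chebyshev's inequality, with probability at least $8/9$,

$$
|R|\le3\sqrt{KM(n+2a)}\le3M\sqrt{nK}+2c_0KM\sqrt a, \tag{5}
$$

where we used $KM\ge2\cdot10^6$.

The events of Steps 1 and 2 hold together with probability at least $3/4$. We work on their intersection and suppose, for contradiction, that the list is successful.

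**Step 3: the reported scores track the true scores.** Fix $\theta$ and the chosen path. Call a fresh table *typical* if $|Z_k-z_k|\le\Lambda_0$ for all $k$. By Hoeffding's inequality and a union bound over $k$, a fresh table is typical with probability at least $3/4$.

We claim that

$$
|\hat z_k-z_k|\le\Lambda\qquad(0\le k\le K). \tag{6}
$$

This is clear for $k=0$. Suppose that it holds before stage $k$. Then typical tables are alive at $w_k$. By (S1), the answer to threshold $u$ is $+1$ if $t_u\le z_k-\Lambda_0$, and is $-1$ if $t_u>z_k+\Lambda_0$. Therefore

$$
\min\{\hat z_{k-1}+M,\lfloor z_k-\Lambda_0\rfloor\}\le\hat z_k\le\max\{\hat z_{k-1}-M,\ z_k+\Lambda_0\}.
$$

Since $|z_k-z_{k-1}|\le M$, this proves (6).

The entry $X(w_k)$ is independent of whether the table is alive at $w_k$. Hence

$$
q_{k,j}=\mathbb P(\text{alive at }w_k)\,\theta_{k,j}. \tag{7}
$$

This identity holds on every path. On the chosen path the probability is at least $3/4$. Combining (S2) with Step 1 gives

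$$
\sum_{k,j}y_{k,j}\theta_{k,j}\ge\big(4-\tfrac43\big)c_0KM/\sqrt a\ge2c_0KM/\sqrt a.
$$

By (4) and (5),

$$
\Phi\ge2c_0KM\sqrt a-3M\sqrt{nK}. \tag{8}
$$

**Step 4: the samples cannot supply this correlation.** Let $\tau_i$ be the last stage at which table $i$ is alive on the chosen path. Then

$$
\Phi=\sum_{i=1}^n\sum_{k\le\tau_i}\big\langle y_k,X_i(w_k)-\theta(w_k)\big\rangle .
$$

For table $i$, the terms with $k<\tau_i$ sum to $Z_{\tau_i-1}-z_{\tau_i-1}$. This is at most $3\Lambda$, by (6) and the fact that the table is alive at $w_{\tau_i}$. The terms with $k=\tau_i$ are bounded by (3). Thus $\Phi\le4n\Lambda+M\sqrt{6nK}$.

Together with (8), this yields

$$
2c_0KM\sqrt a\le4n\Lambda+6M\sqrt{nK}.
$$

Since $\Lambda\le2\sqrt{KM\log(8K)}$, the assumption on $n$ makes each term on the right smaller than $c_0KM\sqrt a$. This contradiction completes the proof. ∎

### 6.3 Proof of Theorem 5

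Take $a=(c_0/(2\alpha))^2\ge1$, and let the analyst replace each numerical answer by its sign. If an answer is within $\alpha$ of $q$, its sign $y$ satisfies $|q|-yq\le2\alpha=c_0/\sqrt a$. Accurate answers therefore produce a successful list.

For (a), apply Proposition 1 with $M=1$ and $K=\lfloor k/3\rfloor$. For (b), take $K=\lfloor r/2\rfloor$ and

$$
M=\max\{\lceil Ka\log(8K)\rceil,\ 2\cdot10^6\}, \tag{9}
$$

so that the minimum in Proposition 1 equals $Ka$. ∎

## 7 Analysis: minimax lower bounds for games

We build a game in which every pure approximate equilibrium encodes a successful list of answers.

### 7.1 Construction of hard problem instances

We write rewards as pairs in $[-4,4]^2$ and normalize them afterwards by $r\mapsto(r+4)/8$. Before normalization, the equilibrium tolerance is $\varepsilon'=8\varepsilon$. Set

$$
K=\lfloor H/8\rfloor,\qquad B=\lfloor H/2\rfloor,\qquad p=\frac1{100H},\qquad\sqrt a=\frac{c_0K}{3000\,\varepsilon'},
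$$

and choose $M$ by (9). Then $1/300\le pB\le1/200$. Taking $c_2=10^{-8}$ ensures that $\sqrt a\ge K$.

Call the analyst's $L=2K$ batches *layers*. Odd layers contain mean queries and even layers contain threshold queries. A query $v$ of layer $\ell$ is a known function $\phi_v(\beta,\xi)\in\{-1,0,1\}$, where $\beta$ lists the answers in all lower layers.

Layer $\ell$ is assigned round $h_\ell=2(L-\ell)+1$. Earlier queries thus appear later in the play, as in backward induction.

**Chance states.** The state $\mathsf{hub}_0$ is absorbing and pays nothing. A *corridor* $[b_1,b_2]$ is a deterministic sequence of at most $B$ chance states that pays $(b_1,b_2)$ in total and ends at $\mathsf{hub}_0$. Layer $\ell$ has the following states.

- $\mathsf{exit}_\ell(b_1,b_2)$ pays $(b_1,b_2)$ and moves to $\mathsf{hub}_{\ell-1}$.
- $\mathsf{test}(v,y)$, for a query $v$ and a sign $y$, pays $(0,y)$. With probability $1-p$ it moves to $\mathsf{hub}_{\ell-1}$. Otherwise it draws $\xi\sim\nu_\theta$ and a fair sign $\sigma$, and moves to $\mathsf{audit}(v,y,\xi,\sigma)$.
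- For odd $\ell$, $\mathsf{hub}_\ell$ pays $(-\frac12,\frac14)$ and picks a uniform query $v$ of the layer. It moves to $\mathsf{ans}_v$, $\mathsf{read}_v^+$ or $\mathsf{bal}_v$ with probabilities $\frac14,\frac14,\frac12$. For even $\ell$, it pays nothing and moves to $\mathsf{exit}_\ell(0,0)$.
- $\mathsf{probe}_\ell(v',\sigma)$, for $v'$ in a layer $\ell'<\ell$, is a deterministic sequence of $h_{\ell'}-h_{\ell-1}+1$ chance states. It pays $(\sigma,0)$ in total and leads to $\mathsf{read}^\sigma_{v'}$.

**Decision nodes of layer $\ell$.**

| node | owner | successors |
|---|---|---|
| $\mathsf{ans}_v$ | 1 | $\mathsf{test}(v,+1)$, $\mathsf{test}(v,-1)$ |
| $\mathsf{read}^+_v$ | 2 | $\mathsf{ans}_v$, $\mathsf{exit}_\ell(-2,0)$ |
| $\mathsf{read}^-_v$ | 2 | $\mathsf{ans}_v$, $\mathsf{exit}_\ell(2,0)$ |
| $\mathsf{bal}_v$ | 1 | $\mathsf{read}^-_v$, $\mathsf{exit}_\ell(1,-\frac32)$ |
| $\mathsf{audit}(v,y,\xi,\sigma)$ | 2 | $[\sigma B,2]$, and every $\mathsf{pat}_\ell(\beta)$ with $\phi_v(\beta,\xi)\ne\sigma y$ |
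| $\mathsf{pat}_\ell(\beta)$ | 1 | $[0,3]$, and $\mathsf{probe}_\ell(v',-\beta_{v'})$ for every $v'$ in a lower layer |

Player 1 answers query $v$ at $\mathsf{ans}_v$. The read and pattern nodes let an audit evaluate the query specified by the earlier answers. The node $\mathsf{bal}_v$ keeps the values of the hubs near zero.

We evaluate $\mathsf{hub}_\ell$ and the first four nodes in round $h_\ell$. We evaluate the test states, exits, audit nodes and pattern nodes in round $h_\ell+1$. The probe lengths make these assignments consistent. Every corridor finishes by round $2L+B\le H$. The number of chance states is $O(K^3M+H)$.

**Construction of the batch dataset.** With probability $1-1/C$, a record reports nothing. Otherwise it reports every state. All test states share one coin of bias $p$, one sample $\xi$ and one sign $\sigma$, and the hubs use independent randomness. Condition (1) holds.

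The dataset can thus be simulated from $n\sim\mathrm{Binomial}(N,p/C)$ samples of $\nu_\theta$, with $n$ independent of $\theta$.

### 7.2 Proof of Theorem 2

A profile $\pi$ defines a list of answers: $y_v$ is its choice at $\mathsf{ans}_v$ in the assigned round. Let $q_v$ be the true mean of query $v$ given this list, and let $R_\ell\in\mathbb R^2$ be the value of $\mathsf{hub}_\ell$.

In Steps 1–3 we assume that (2) holds on every path and that $\pi$ is an $\varepsilon'$-equilibrium. In particular, each owner's choice is within $\varepsilon'$ of that owner's best successor.

**Step 1: the gates evaluate the queries.** We prove by induction on $\ell$ that $\|R_\ell\|_\infty\le0.05$, and that the nodes of layer $\ell$ have value $R_{\ell-1}$ plus the entry below, up to an error of $\eta_v:=4p+|q_v|/400\le0.05$ in each coordinate.

| | $\mathsf{ans}_v$ | $\mathsf{read}^+_v$ | $\mathsf{read}^-_v$ | $\mathsf{bal}_v$ |
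|---|---|---|---|---|
| $y_v=+1$ | $(0,1)$ | $(0,1)$ | $(0,1)$ | $(1,-\frac32)$ |
| $y_v=-1$ | $(0,-1)$ | $(-2,0)$ | $(2,0)$ | $(2,0)$ |

We have $R_0=0$. Assume the claim below layer $\ell$. Up to an error of $0.1$, $\mathsf{probe}_\ell(v',\sigma)$ gives player 1 the value $\sigma y_{v'}$ and gives player 2 at most $1$.

If $\beta$ is the actual list of lower answers, all probes available at $\mathsf{pat}_\ell(\beta)$ give player 1 at most $-0.9$, so she chooses $[0,3]$. For any other $\beta$, some probe gives her at least $0.9$. She then chooses a probe, and player 2 receives at most $1.1$.

At an audit node, player 2 therefore chooses the pattern node of the actual list when it is available, and the corridor otherwise. The audit pays $(\sigma B,2)$ if the query evaluates to $\sigma y$, and pays $(0,3)$ otherwise.

Averaging over $\xi$ and $\sigma$, the value of $\mathsf{test}(v,y)$, for either sign $y$, is

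$$
(0,y)+(1-p)R_{\ell-1}+p\big(\tfrac12Byq_v,\ b\big)\qquad\text{for some }b\in[2,3]. \tag{10}
$$

This gives the first column of the table. The other columns follow in order, because each comparison has a gap of at least $0.95$.

In both rows of the table, the average of $\mathsf{ans}_v$, $\mathsf{read}^+_v$ and $\mathsf{bal}_v$ with weights $\frac14,\frac14,\frac12$ is $(\frac12,-\frac14)$. This cancels the reward of the hub. Hence $\|R_\ell-R_{\ell-1}\|_\infty\le M^{-1}\sum_v\eta_v$ for odd $\ell$, while $R_\ell=R_{\ell-1}$ for even $\ell$. By (2) and (7),

$$
\|R_\ell\|_\infty\le4pK+\frac{3K}{400\sqrt a}\le0.05 .
$$

This closes the induction.

**Step 2: condition (S1).** By (10), a wrong sign at $\mathsf{ans}_v$ costs player 1 exactly $pB|q_v|$. If $|q_v|\ge1/2$, this is at least $1/600>\varepsilon'$. Thus (S1) holds.

**Step 3: condition (S2).** Let player 1 switch to the sign of $q_v$ at the answer node of every mean query, in its assigned round, and change nothing else. Her gain from $\mathsf{hub}_L$ equals the expected sum, under the new profile, of the one-step advantages computed from the values of $\pi$.

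These advantages are zero except at the changed nodes. There they equal $\frac12pB(|q_v|-y_vq_v)\ge0$, by (10).

Under the new profile, each hub is reached with probability at least $1-Kp\ge4/5$. The answer node of each mean query is therefore reached with probability at least $1/(5M)$. Hence

$$
\varepsilon'\ge\frac1{3000M}\sum_{\text{mean queries }v}\big(|q_v|-y_vq_v\big).
$$

By the choice of $a$, this is (S2).

**Step 4: putting all this together.** Suppose that $N\le c_\star KaC/(8p)$. By Markov's inequality, $n<c_\star Ka$ with probability at least $7/8$.

Conditional on any such $n$, Proposition 1 shows that, with probability at least $3/4$, inequality (2) holds on every path and the learner's list is not successful. By Steps 1–3, its profile is then not an equilibrium.

The failure probability averaged over $\theta$ is at least $21/32$, so it is at least this large for some $\theta$. Since $KaC/p\ge cCH^4/\varepsilon^2$, the theorem follows. ∎

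### 7.3 Proof of the lower bound in Theorem 4

Use the same construction with $M=a=B=1$, $p=1/100$ and arbitrary $K\ge2\cdot10^6$. Identify all hubs with $\mathsf{hub}_0$, and delete the nodes $\mathsf{bal}_v$. Strategies are now stationary, so each probe can be a single state, shared by all higher layers. The game is acyclic and has $O(K)$ chance states.

Step 1 applies with $R_\ell=0$. The test state has value $(0,y)+\gamma p(\frac12yq_v,b)$, which is within $0.03$ of $(0,y)$. Discounting changes the value of a probe by at most a further $0.03$. The probe errors remain below $0.1$, so all comparisons at the read, pattern and audit nodes are unchanged.

The equilibrium condition at $\mathsf{ans}_v$ gives $|q_v|-y_vq_v\le2\varepsilon'/(\gamma p)\le c_0$ for every query. The list is therefore successful. Each record uses at most one sample of $\nu_\theta$, so Proposition 1 requires $N\ge c_\star\sqrt{K/\log(8K)}$. ∎

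## 8 Discussion

We have shown that sample splitting can be minimax optimal. With shared samples, it is optimal for pure equilibria of general-sum games, while MDPs and zero-sum games permit reuse. The obstruction persists even though the learner knows in advance how every answer will be used.

Three questions remain open.

- *Randomized strategies.* A player who mixes at an answer node leaves the address ambiguous, and our proof no longer applies. Randomization might restore the rate $H^3/\varepsilon^2$.
- *Smaller instances.* Our samples are tables of exponential length. We do not know whether Theorem 5 holds for samples of polynomial length, or whether Theorem 2 holds with polynomially many decision nodes.
- *Coarse accuracy.* Theorem 1 covers all $\varepsilon\le H$, whereas Theorem 2 requires $\varepsilon$ below a constant.

## Appendix A: Proof of the upper bounds

### A.1 A deterministic lemma

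**Lemma 1.** *Suppose that $\widehat U$ and $\widehat\pi$ are computed from $\widehat V$ as in step 1 of Algorithm 1, with $\widehat V_{i,H+1}=0$ and $0\le\widehat V\le H$. Suppose also that, for some $\lambda\le1/4$, the errors $e_{i,h}(s)=\widehat V_{i,h}(s)-r_{i,h}(s)-P_s\widehat U_{i,h}$ satisfy*

$$
|e_{i,h}(s)|\le\lambda\Big(1+\frac{\mathsf{Var}_{P_s}(\widehat U_{i,h})}H\Big). \tag{11}
$$

*Then $|V_i^{\widehat\pi}-\widehat V_i|\le6\lambda H$, and $V_i^{\pi'}\le\widehat V_i+6\lambda H$ for every deviation $\pi'$ of player $i$. Moreover, $\widehat\pi$ is a $12\lambda H$-equilibrium.*

*Proof.* Fix $i$, a deviation $\pi'$, and a starting state and round. Suppress the index $i$. Let $x_h$ be nature's draw, and put $g_h=\widehat U_h(x_h)-\widehat V_{h+1}(s_{h+1})$. The other players' moves preserve $\widehat U_h$, and player $i$'s moves cannot increase it. Thus $g_h\ge0$.

Let $G=\mathbb E\sum_hg_h$ and $E=\mathbb E\sum_h|e_h(s_h)|$. Telescoping gives

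$$
V^{\pi'}-\widehat V=-G-\mathbb E\sum_he_h(s_h).
$$

We also have

$$
\widehat U_h(x_h)^2-\widehat V_{h+1}(s_{h+1})^2\le2Hg_h,\qquad\widehat V_h(s)^2-(P_s\widehat U_h)^2\le2H(1+|e_h(s)|).
$$

Summing these bounds yields $\mathbb E\sum_h\mathsf{Var}_{P_{s_h}}(\widehat U_h)\le2H(G+H+E)$. By (11), $E\le\lambda(3H+2G+2E)$, and hence $E\le6\lambda H+G$.

This proves the bound for $\pi'$. For $\pi'=\widehat\pi$ we have $G=0$, which gives the two-sided bound. The corresponding bounds on $U$ follow by moving to the next chance state, again because $\widehat U_h$ is constant along $\widehat\pi$ and cannot increase along $\pi'$. ∎

### A.2 Proof of Theorem 1

Set $\iota=\log(4mSH/\delta)$ and $\lambda=\varepsilon/(12H)$. For large $c_1$, Chernoff's inequality shows that every batch reports every state at least $n=H\iota/\lambda^2$ times, with probability at least $1-\delta/2$.

Given which records report $s$, their draws at $s$ are i.i.d. from $P_s$. Also, $\widehat U_{i,h}$ is independent of batch $h$. Bernstein's inequality and a union bound give, outside a further event of probability $\delta/2$,

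$$
|e_{i,h}(s)|\le\sqrt{\frac{2\iota\,\mathsf{Var}_{P_s}(\widehat U_{i,h})}n}+\frac{H\iota}n\le\frac{\lambda\,\mathsf{Var}_{P_s}(\widehat U_{i,h})}H+\frac\lambda2+\lambda^2 .
$$

Thus (11) holds, and Lemma 1 completes the proof. ∎

### A.3 Proof of Theorem 3

An MDP is a zero-sum game in which player 2 owns no nodes. We track player 1's estimate and set $\widehat V_{2,h}=H-h+1-\widehat V_{1,h}$. Condition (11) is then the same for both players. Let $V^\star$ and $U^\star$ be the minimax values. Applying Lemma 1 to both players gives $|\widehat V-V^\star|\le6\lambda H$, and hence $|\widehat U-U^\star|\le6\lambda H$.

The algorithm runs in passes, each with fresh data. A pass starts from references $\bar U_h$ satisfying $\|\bar U_h-U_h^\star\|_\infty\le u$. Initially $\bar U=0$ and $u=H$.

The pass uses one batch with at least $n$ draws per state, giving $\widehat P$, and $H$ further batches with at least $n/H$ draws per state, giving $\widehat P_h$. It replaces step 2 of Algorithm 1 by

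$$
\widehat V_h(s)=r_h(s)+\widehat P_s\bar U_h+\widehat P_{h,s}(\widehat U_h-\bar U_h),
$$

clipped to $[0,H-h+1]$. Clipping cannot increase $|e_h(s)|$.

Put $\lambda=u/(24H)$ and $\iota=c\log(2SH/(\varepsilon\delta))$ with $c$ large. We prove (11) by backward induction. If it holds after round $h$, Lemma 1 applied to those rounds gives $\|\widehat U_h-U_h^\star\|_\infty\le u/4$. Therefore $\|\widehat U_h-\bar U_h\|_\infty\le2u$, and the standard deviations of these two functions differ by at most $2u$.

Apply Bernstein's inequality to the reference and Hoeffding's inequality to the correction. This gives

$$
|e_h(s)|\le\sqrt{\frac{2\iota\,\mathsf{Var}_{P_s}(\widehat U_h)}n}+\frac{H\iota}n+6u\sqrt{\frac{H\iota}n}.
$$

Condition (11) follows once $n$ is a large constant multiple of $H^3\iota(1+u^{-2})$.

The pass thus returns a $(u/2)$-equilibrium and valid references for tolerance $u/2$, using $O(Cn)$ records. We halve $u$ and repeat, stopping after the first pass with $u\le2\varepsilon$. Summing the costs and taking a union bound over states, rounds and passes proves the theorem. ∎

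### A.4 Proof of the upper bounds in Theorem 4

Suppose that $\widehat U$ and $\widehat\pi$ are computed from $\widehat V$ as in step 1 of Algorithm 1, and that $|\widehat V_i-r_i-\gamma P\widehat U_i|\le\alpha$. Then $\widehat\pi$ is an exact equilibrium for rewards perturbed by at most $\alpha$. It is therefore a $2\alpha/(1-\gamma)$-equilibrium of the original game.

In an acyclic game, processing the states in order produces such a $\widehat V$ from at most $2S$ adaptive queries of the form $Y\mapsto\widehat U_i(Y(s))$. We clip the estimates to $[0,(1-\gamma)^{-1}]$, so the queries are bounded. Bassily et al. (2016) show that $k$ adaptive bounded statistical queries on any domain can be answered to any fixed accuracy and confidence from $\widetilde O(\sqrt k)$ samples. This gives the first upper bound.

In a zero-sum game, let $\widehat V$ be the minimax value of the empirical game. By contraction,

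$$
\|\widehat V-V^\star\|_\infty\le(1-\gamma)^{-1}\max_s\big|(\widehat P_s-P_s)U^\star\big|.
$$

Since $U^\star$ is deterministic, Hoeffding's inequality bounds the right side by $O(\sqrt{\log(4S)/N})$ with probability at least $1/2$. The true Bellman residual of $\widehat V$ is at most $2\|\widehat V-V^\star\|_\infty$, so $O(\log S)$ records suffice. ∎
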